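# ROSA: Root-Seeking Dose Allocation and the Exact Cost of Safe Leveling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *leveling* problem of Demirel, Celik and Tekin, a learner sees a context and chooses a dose that should bring an unknown response to a target. The known regret bounds charge the learner for the largest information gain over all doses. We ask how much of the dose–response surface must be paid for, and whether a deliberately off-target dose can ever repay its cost. For responses that increase with the dose, the answer is exact. Let $\gamma_N^*$ be the information gain of the *optimal doses themselves*, and let $\sigma^2$ be the noise variance. For every Gaussian process prior that is continuously differentiable in the dose, and every context sequence, each policy almost surely has squared regret at least $(2-o(1))\sigma^2\gamma_N^*$. A safe greedy rule, ROSA, attains this value. For the absolute regret, with a Matérn-$\nu$ prior, $\nu>1$, and i.i.d. contexts in dimension $p$, the optimum is $(C_f+o(1))N^{(\nu+p)/(2\nu+p)}$. The constant $C_f$ is explicit, and ROSA attains it. The existing acquisition rule TACO also attains both constants when contexts recur. Finally, we construct a prior for which exploration improves the absolute regret polynomially, although it cannot improve the squared regret to first order.

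## 1 Introduction

Many treatments aim at a set point. A patient with type-1 diabetes chooses an insulin dose for each meal so that blood glucose ends near a prescribed value, and an error in either direction is harmful. Demirel, Celik and Tekin [1] call this task *leveling* and model the response by a Gaussian process (GP). They propose an acquisition rule, TACO, and a safe version, ESCADA. Their regret bounds have order $\sqrt{N\beta_N\gamma_N^{vol}}$, where $\beta_N$ is a confidence parameter and $\gamma_N^{vol}$ is the information gain maximized over doses for the given contexts. The safe bound is proved for a single context.

Two features of that work prompt our question. A successful learner visits only a thin neighborhood of the optimal doses, so the maximum in $\gamma_N^{vol}$ may be far too large. Also, whenever the posterior mean crosses the target, TACO plays the crossing point and does not explore. What, then, is the true cost of leveling, and does this greedy behavior lose anything?

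**Related work and background** Without contexts, leveling is stochastic root finding [2, 3]. Lai and Robbins [4] obtained cumulative squared error $\sigma^2\log N$ for adaptive stochastic approximation. They also showed that greedy least squares can converge to the wrong dose [5]. Such exact *logarithm laws* are known for self-tuning regulators with finitely many parameters [6, 7, 8]. They rest on equating tracking error with prediction error, and accumulated prediction error with a log-determinant [9]. We use both ideas. Linear leveling bandits are studied in [10].

For GP models, regret is usually bounded through the maximum information gain [11, 12]. The closest idea to ours is due to Iwazaki [13], who sharpens the analysis of GP-UCB by showing that its queries concentrate and so collect less information. That argument gives upper bounds on rates. We need a two-sided comparison that preserves the leading constant, around a surface that depends on the unknown response. Lower bounds valid for almost every parameter go back to universal prediction [14]. Our safety mechanism follows the continuity-based expansion of [1, 15] and uses monotonicity as in [16]. Appendix A compares the closest results.

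Our contributions are as follows. We identify the optimal squared regret, including its constant, for every sufficiently smooth prior and every context sequence. To our knowledge, this is the first extension of the logarithm law to an infinite-dimensional contextual dose–response model. We determine the optimal absolute regret, including its constant, for Matérn priors. We show that TACO is asymptotically optimal, and we give a safe guarantee for arbitrary mixed contexts in the reproducing kernel Hilbert space (RKHS) model of [1]. The regret results are asymptotic and assume a monotone response, whereas those of [1] are finite-time and do not.

## 2 Problem statement

Let $\mathcal Z\subset\mathbb R^p$ be compact and let $\mathcal X=\mathcal Z\times[0,1]$. In round $n$ the learner sees $z_n\in\mathcal Z$, chooses $d_n\in[0,1]$, and observes $y_n=f(x_n)+\xi_n$, where $x_n=(z_n,d_n)$. The $\xi_n$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$. For a target $T$, the absolute and squared regrets are
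$$R_N=\sum_{n\le N}|f(x_n)-T|,\qquad Q_N=\sum_{n\le N}(f(x_n)-T)^2 .$$
A dose is safe if its response lies in $[T_{\min},T_{\max}]$, where $T_{\min}+\alpha<T<T_{\max}-\alpha$ and $\alpha>0$.

Let $\mathcal F_n$ be generated by $y_1,\dots,y_n$ and an auxiliary random variable independent of $f$ and the noise. We require only that $x_n$ be $\mathcal F_{n-1}$-measurable. Thus policies may randomize, and contexts may adapt to the history.

**Regularity assumptions** Let $\mathcal B$ be the Banach space of functions $u$ with $u$ and $\partial_du$ continuous on $\mathcal X$. Fix a prior mean $\mu_0\in\mathcal B$ and a kernel $k$ with $k(x,x)\le1$ and RKHS $\mathcal H$. We assume that $\phi(x)=k(x,\cdot)$ and $\partial_d\phi(x)$ are continuous maps from $\mathcal X$ to $\mathcal H$. This covers the squared exponential kernel and Matérn kernels with $\nu>1$. There are two models:

- In the *Bayesian model*, $f\sim\mathrm{GP}(\mu_0,k)$ has paths in $\mathcal B$.
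- In the *RKHS model*, $f$ is fixed and $f-\mu_0\in\mathcal H$.

In both, $\mu_n$, $k_n$ and $\sigma_n^2(x)=k_n(x,x)$ are given by the usual GP posterior formulas. We put $s_n=\sigma_{n-1}(x_n)$.

Call $f\in\mathcal B$ *regular* if $\partial_df>0$ on $\mathcal X$ and $f(z,0)<T<f(z,1)$ for all $z$. For insulin, reverse the dose axis. A regular $f$ has a unique optimal dose $d^*(z)$, which is continuous in $z$. We denote the graph of $d^*$ by $\Gamma$.

For safety, the learner is also given a modulus of continuity and a measurable seed dose $d_0(z)$. A regular $f$ is *admissible* if it obeys that modulus and every seed dose is safe.

**Comparison with the maximum information gain** Put $x_n^*=(z_n,d^*(z_n))$ and
$$\gamma_N^*=\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i^*,x_j^*)]_{i,j\le N}\big).$$
Let $s_n^*$ be the value that $s_n$ takes for the design $x_1^*,x_2^*,\dots$. Maximizing the log-determinant over all doses gives $\gamma_N^{vol}$, and maximizing over contexts as well gives $\gamma_N$. Hence $\gamma_N^*\le\gamma_N^{vol}\le\gamma_N$. If $\min_xk(x,x)>0$, then $\gamma_N^*\to\infty$.

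## 3 ROSA algorithm

ROSA (ROot-Seeking Allocation) has two blocks: a greedy acquisition rule, and a mechanism that supplies a safe interval $[d_n^-,d_n^+]$.

**Acquisition strategy** Play the smallest solution of $\mu_{n-1}(z_n,d)=T$ in $[d_n^-,d_n^+]$. If there is none, play $d_n^-$ when the mean is above $T$ throughout the interval, and $d_n^+$ when it is below.

**Safety awareness** Using the modulus of continuity, choose a dose step $\Delta$ over which $f$ changes by at most $\alpha/4$. Partition $\mathcal X$ into $n_c$ cells on each of which $f$ varies by at most $\alpha/8$. For $\delta\in(0,1)$, let
$$n_0=\lceil128\sigma^2\alpha^{-2}\log(2n_c/\delta)\rceil .$$
A cell is *measured* once it has been played $n_0$ times. From then on, $\hat f$ on that cell is the average of those $n_0$ outcomes.

To find $d_n^+$, start at $d_0(z_n)$ and move up in steps of $\Delta$, truncated at 1. Stop at the first dose, possibly the seed, that equals 1, lies in an unmeasured cell, or has $\hat f\ge T+\alpha/2$. Define $d_n^-$ symmetrically, with endpoint 0 and threshold $T-\alpha/2$.

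The regret analysis uses only one property of this rule.

**Definition 1 (Root-seeking run).** A round *brackets* the target if $(\mu_{n-1}(x_n)-T)(f(x_n)-T)\le0$. A run is *root-seeking* if all but finitely many of its rounds bracket the target.

## 4 Theoretical analyses

All proofs are in Appendix B. We begin with two known results.

**Lemma 1** ([17, Section 2]). *In the Bayesian model, the law of $f$ given $\mathcal F_n$ is $\mathrm{GP}(\mu_n,k_n)$. Almost surely, $\mu_n$ and $k_n$ converge uniformly to limits $\mu_\infty$ and $k_\infty$. The law of $f$ given $\mathcal F_\infty$ is $\mathrm{GP}(\mu_\infty,k_\infty)$.*

**Lemma 2** ([11, Lemma 5.3]). *For any design, $\log\det(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le N})=\sum_{n\le N}\log(1+s_n^2/\sigma^2)$.*

Our first theorem shows that safety interferes with only a bounded number of rounds.

**Theorem 1.** *Fix an admissible $f$ and any context process. With probability at least $1-\delta$, every dose played by ROSA is safe and at most $n_cn_0$ rounds fail to bracket the target.*

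The main result identifies the cost of leveling.

**Theorem 2.** *In the Bayesian model, fix any policy and any context process. Almost surely on the event that $f$ is regular and $\gamma_N^*\to\infty$,*
$$\liminf_{N\to\infty}\frac{Q_N}{2\sigma^2\gamma_N^*}\ge1 .$$
*On the part of this event where the run is root-seeking, the ratio tends to 1 almost surely, and*
$$\frac{R_N-\sqrt{2/\pi}\sum_{n\le N}s_n^*}{\sqrt{N\gamma_N^*}}\to0\quad\text{in probability.}\tag{1}$$

The lower bound includes policies that ignore safety and know that $f$ is regular. The proof has two parts. A strong law, valid for all adaptive designs, gives
$$Q_N\sim\sum_{n\le N}(\mu_{n-1}(x_n)-T)^2+\sum_{n\le N}s_n^2 .$$
A deterministic inequality then shows that leaving the optimal doses changes $\sum_{n\le N} s_n^2$ by only $o(\gamma_N^*+Q_N)$. So exploration saves a vanishing fraction of what it costs.

The upper bound also holds for every regular function in the RKHS model.

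**Theorem 3.** *In the RKHS model, let $f$ be regular. For any context process, almost surely on root-seeking runs with $\gamma_N^*\to\infty$,*
$$Q_N\le(2+o(1))\sigma^2\gamma_N^*,\qquad R_N\le\sigma\sqrt{(2+o(1))N\gamma_N^*}.$$

Compared with [1, Theorems 2 and 3], this removes $\beta_N$ and the maximum over doses. Together with Theorem 1, it gives safety for mixed contexts with no assumption on their arrival.

We turn to optimality for $R_N$. Let $\mathcal Z=[0,1]^p$ with $p\ge1$, let $\nu>1$, and put $r=2\nu+p$. Write the Matérn kernel as
$$k(x,x')=\int_{\mathbb R^{p+1}}e^{i\langle\omega,x-x'\rangle}S(\omega)\,d\omega,\qquad S(\omega)=a(b+|\omega|^2)^{-(r+1)/2},$$
with $a,b>0$. Define
$$a_0=a\int_{\mathbb R}(1+t^2)^{-(r+1)/2}dt,\qquad \kappa=\int_{\mathbb R^p}\frac{d\zeta}{|\zeta|^r/a_0+(2\pi)^p}.$$
If $\mu_0\in C^1$, the prior has full support in $C^1(\mathcal X)$, so regularity has positive probability. For regular $f$, let $J=\sqrt{1+|\nabla d^*|^2}$ be the area element of $\Gamma$.

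**Theorem 4.** *Take this prior with $\mu_0\in C^1$. Let the contexts be i.i.d. with a continuous positive density $\rho$, independently of $f$ and the noise. For any policy, almost surely on the event that $f$ is regular,*
$$\liminf_{N\to\infty}\frac{R_N}{N^{(\nu+p)/r}}\ \ge\ C_f:=\sqrt{\frac{2\kappa}{\pi}}\,\frac{r}{\nu+p}\int_{\mathcal Z}\rho(z)\Big(\frac{\sigma^2J(z)}{\rho(z)}\Big)^{\nu/r}dz .$$
*On root-seeking runs, the ratio tends to $C_f$ almost surely.*

The response enters $C_f$ only through the geometry of the optimal regimen. The patient's sensitivity $\partial_df$ does not otherwise appear.

Finally, consider TACO [1] on the whole dose range, with the plain intervals $\mu_{n-1}\pm\beta_n^{1/2}\sigma_{n-1}$. Among doses whose interval contains $T$, it plays one whose mean is closest to $T$. Its choice when no dose qualifies will not matter. Call the contexts *recurrent* if every nonempty relatively open subset of $\mathcal Z$ is visited with positive lower frequency. Round-robin contexts and i.i.d. contexts with full support are recurrent.

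**Theorem 5.** *In the Bayesian model, suppose $\min_xk(x,x)>0$. Let $\beta_n$ be nondecreasing, with $\beta_n\ge7\log n$ for large $n$ and $\beta_N\gamma_N=o(N)$. Almost surely, if $f$ is regular and the contexts are recurrent, TACO plays a root of $\mu_{n-1}(z_n,\cdot)-T$ in all but finitely many rounds. Its run is therefore root-seeking, and attains the limits in Theorems 2 and 4.*

## 5 Examples

**Finitely many meal events** Suppose that $\mathcal Z$ is finite, $k$ is strictly positive definite, and context $z$ has appeared $N_z$ times. The Gram matrix of the distinct optimal pairs is fixed and invertible, so $2\gamma_N^*=\sum_z\log(1+N_z)+O(1)$. The optimal squared regret is therefore asymptotic to $\sigma^2\sum_z\log(1+N_z)$. With one context, this is the value of Lai and Robbins. With several, the transfer between meals observed in [1] does not affect the leading term.

**A continuum of meal events** Here transfer determines the rate. For a Matérn kernel, Lemma 7 gives $\gamma_N^*=O(N^{p/r})$ for every context sequence. Take two-dimensional meal contexts, as in [1]. With the standard estimate of $\gamma_N$ [12], the bound in [1] has exponent $7/8$ for $\nu=5/2$ and exponent $1$ for $\nu=3/2$. Theorem 3 gives $9/14$ and $7/10$.

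**A prior for which exploration pays** Optimality for $R_N$ does not extend to the generality of Theorem 2.

**Proposition 1.** *There are a prior satisfying the assumptions of Section 2 and a deterministic context sequence with the following property. On an event of positive probability, $f$ is admissible, every root-seeking run has $R_N$ of order $N^{7/13}$ in probability, and some safe policy has $R_N=O(N^{6/13})$ almost surely.*

## 6 Concluding remarks

For a smooth monotone response, the squared cost of leveling is $2\sigma^2$ times the information gain of the optimal regimen. Exploration cannot lower this leading term, and safety does not raise it. Greedy dosing is also exactly optimal for the absolute regret under Matérn priors with i.i.d. contexts, but not in general. We have not analyzed Thompson sampling or the particular safe sets of ESCADA. It also remains open to characterize the priors for which exploration reduces the absolute regret.

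## Appendix A: Related work

| Work | Model | Guarantee | Safety |
|---|---|---|---|
| [4] | One curve, no contexts | Exact logarithm law | No |
| [6, 7, 8] | Finitely many parameters | Exact logarithm laws | No |
| [13] | GP maximization, no contexts | Improved upper rates | No |
| [1] | RKHS leveling | $O(\sqrt{N\beta_N\gamma_N^{vol}})$ | Regret bound for one context |
| This paper | Monotone GP leveling | Optimal leading constants | Arbitrary contexts |

## Appendix B: Proofs

Throughout, write
$$m_n=\mu_{n-1}(x_n)-T,\qquad\varepsilon_n=f(x_n)-\mu_{n-1}(x_n),\qquad t_n=d_n-d^*(z_n).$$
Let $A_N=\sum_{n\le N}s_n^2$ and $U_N=\sum_{n\le N}s_n$, and define $A_N^*,U_N^*$ likewise from $s_n^*$. For regular $f$, put $c=\min\partial_df>0$, so that $c|t_n|\le|f(x_n)-T|$. In a bracketing round, $|f(x_n)-T|\le|\varepsilon_n|$. Constants $C$ may change from line to line and never depend on $N$.

### B.1 Proof of Theorem 1

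The cell played in round $n$ is determined before $\xi_n$ is drawn. By the exponential martingale bound, a given cell becomes measured with average noise exceeding $\alpha/8$ in absolute value with probability at most $2e^{-n_0\alpha^2/(128\sigma^2)}\le\delta/n_c$. So with probability at least $1-\delta$, we have $|\hat f-f|\le\alpha/4$ on every measured cell. Assume this.

If $d_n^+$ is not the seed, the preceding dose in its construction has $\hat f<T+\alpha/2$. Hence $f(z_n,d_n^+)<T+\alpha<T_{\max}$. If it is the seed, it is safe by assumption. Similarly, $f(z_n,d_n^-)\ge T_{\min}$. By monotonicity, the whole interval is safe.

If $d_n^+$ lies in a measured cell, it equals 1 or has $\hat f\ge T+\alpha/2$. In both cases $f(z_n,d_n^+)>T$. The symmetric statement holds for $d_n^-$. Thus a round that fails to bracket must play an unmeasured cell, which can happen at most $n_cn_0$ times. ∎

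### B.2 Auxiliary results

Let $V_n=I+\sigma^{-2}\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)$. Then $k_n(x,x')=\langle\phi(x),V_n^{-1}\phi(x')\rangle$. We write $\|u\|_V^2=\langle u,Vu\rangle$. Since $\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)\preceq\sigma^2V_n\preceq(\sigma^2+n)I$,
$$\sum_{i<n}k_{n-1}(x_i,x_n)^2\le\sigma^2s_n^2,\qquad \sigma_n^2(x)\ge\frac{k(x,x)}{1+n/\sigma^2}.\tag{2}$$

Suppose $m$ earlier features lie within $\epsilon$ of $\phi(x_n)$. Their average $\bar\phi$ satisfies $m\sigma^{-2}\bar\phi\otimes\bar\phi\preceq V_{n-1}$, so $s_n\le\epsilon+\sigma/\sqrt m$. By compactness, $s_n\to0$ for every design. Lemma 2 therefore gives
$$A_N^*\sim2\sigma^2\gamma_N^*\quad\text{whenever }\gamma_N^*\to\infty.\tag{3}$$

Let $G\succeq0$ have finite rank, and let $P$ be an orthogonal projection of rank at most $D$. Fischer's determinant inequality and concavity of the logarithm give
$$\log\det(I+G)\le D\log(1+\operatorname{tr}G/D)+\operatorname{tr}((I-P)G).\tag{4}$$

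In the Bayesian model, $\mathbb E\|f\|_{\mathcal B}<\infty$ by Fernique's theorem. Hence $\mu_\infty=\mathbb E[f\mid\mathcal F_\infty]$ lies in $\mathcal B$, and almost surely
$$\sup_n\|\mu_n\|_{\mathcal B}\le\sup_n\mathbb E[\|f\|_{\mathcal B}\mid\mathcal F_n]<\infty.\tag{5}$$

**Lemma 3 (Stability of predictive variances).** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $N$ and any two designs $(z_n,d_n)$ and $(z_n,d_n')$ with the same contexts,*
$$\sum_{n\le N}|s_n^2-s_n'^2|\le\eta\sum_{n\le N}s_n'^2+\eta\sum_{n\le N}(d_n-d_n')^2+C_\eta .$$

*Proof.* Put $\varphi_n=\phi(z_n,d_n)/\sigma$ and $v_n=s_n^2/\sigma^2$, with primes for the second design. Let $e_n=\varphi_n-\varphi_n'$. For $\theta\in(0,1]$, define
$$G=\theta^{-1}\sum_{n\le N}e_n\otimes e_n,\quad\Lambda=\log\det(I+G),\quad W_n=V_{n-1}'+G,\quad\bar v_n=\|\varphi_n'\|^2_{W_n^{-1}} .$$
Then $\bar v_n\le v_n'\le\sigma^{-2}$. Telescoping determinants gives
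$$\sum_n\log(1+\bar v_n)=\log\det(V_N'+G)-\Lambda\ge\sum_n\log(1+v_n')-\Lambda .$$
Therefore $\sum_n(v_n'-\bar v_n)\le(1+\sigma^{-2})\Lambda$.

Next, $\varphi_i\otimes\varphi_i\preceq(1+\theta)(\varphi_i'\otimes\varphi_i'+\theta^{-1}e_i\otimes e_i)$, so $V_{n-1}\preceq(1+\theta)W_n$. It follows that
$$\bar v_n\le(1+\theta)\|\varphi_n\|^2_{W_n^{-1}}+(1+\theta^{-1})\|e_n\|^2_{W_n^{-1}}\le(1+3\theta)v_n+2\theta^{-1}\|e_n\|^2_{(I+G)^{-1}} .$$
The last terms sum to $2\operatorname{tr}(G(I+G)^{-1})\le2\Lambda$. Sum these bounds over the rounds with $v_n'>v_n$, and exchange the two designs for the other rounds. This yields
$$\sum_n|v_n-v_n'|\le3\theta\sum_n\min(v_n,v_n')+2(3+\sigma^{-2})\Lambda .$$

Let $\tau=\sum_n(d_n-d_n')^2$. The set $\partial_d\phi(\mathcal X)$ is compact. So for each $\epsilon>0$, some projection $P$ of finite rank $D$ has $\|(I-P)\partial_d\phi\|\le\epsilon$ on $\mathcal X$. By (4),
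$$\Lambda\le D\log\Big(1+\frac{C\tau}{\theta\sigma^2D}\Big)+\frac{\epsilon^2\tau}{\theta\sigma^2}.$$
Choose $\theta$ small and then $\epsilon$ small. The logarithmic term is at most an arbitrarily small multiple of $\tau$ plus a constant. ∎

**Lemma 4 (Strong law for adaptive designs).** *In the Bayesian model, let $c_n\in\mathbb R$ and $\chi_n\in\{0,1\}$ be $\mathcal F_{n-1}$-measurable, with $\sup_n|c_n|<\infty$ almost surely. Put $H_N=\sum_{n\le N}\chi_n(c_n^2+s_n^2)$. Then, almost surely,*
$$\sum_{n\le N}\chi_n(c_n+\varepsilon_n)^2=(1+o(1))H_N+O(1).$$

*Proof.* The error $\varepsilon_n$ need not be $\mathcal F_n$-measurable, so we estimate covariances in place of using a martingale law. Given $\mathcal F_{n-1}$ and for $i<n$, the pair $(\varepsilon_i,\varepsilon_n)$ is Gaussian and $\varepsilon_n$ is centered. Hence
$$\mathbb E[\varepsilon_i\varepsilon_n\mid\mathcal F_{n-1}]=k_{n-1}(x_i,x_n),\qquad\mathbb E[(\varepsilon_i^2-s_i^2)(\varepsilon_n^2-s_n^2)\mid\mathcal F_{n-1}]=2k_{n-1}(x_i,x_n)^2 .$$
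For $B\ge1$, let $w_n=\chi_n\mathbf 1\{H_n\le B\}$, which is $\mathcal F_{n-1}$-measurable. By (2) and Cauchy–Schwarz, for every $N$,
$$\mathbb E\Big(\sum_{n\le N}w_n(\varepsilon_n^2-s_n^2)\Big)^2\le\mathbb E\sum_nw_n(2s_n^4+4\sigma^2s_n^2)\le(2+4\sigma^2)B,$$
$$\mathbb E\Big(\sum_{n\le N}w_nc_n\varepsilon_n\Big)^2\le\mathbb E\sum_nw_n\big(c_n^2s_n^2+2\sigma\sqrt B\,|c_n|s_n\big)\le B+\sigma B^{3/2}.$$

Let $Y_B=\sum_{n\ge1}w_n(c_n+\varepsilon_n)^2$ and $Z_B=\sum_{n\ge1}w_n(c_n^2+s_n^2)$. Fatou's lemma gives $\mathbb E(Y_B-Z_B)^2\le CB^{3/2}$. By Chebyshev and Borel–Cantelli, $Y_{j^3}-Z_{j^3}=o(j^3)$ almost surely.

If $H_\infty<\infty$, the whole series equals some $Y_{j^3}$ and is finite. Otherwise $Z_{j^3}=j^3+O(1)$, because $H$ has bounded increments. When $j^3<H_N\le(j+1)^3$, the sum in the statement lies between $Y_{j^3}$ and $Y_{(j+1)^3}$. The claim follows. ∎

**Lemma 5.** *In the Bayesian model, let $\bar R_N=\sum_{n\le N}\mathbb E[|f(x_n)-T|\mid\mathcal F_{n-1}]$. Then*
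$$0\le\bar R_N-\sqrt{2/\pi}\,U_N\le\sum_{n\le N}|m_n| .$$
*Moreover, for all $\eta,t>0$, $\ \mathbb P(|R_N-\bar R_N|>\eta U_N+t\sqrt N)\le8(1+2\sigma)/(\eta t)$.*

*Proof.* The first claim holds because $f(x_n)-T$ is conditionally $N(m_n,s_n^2)$.

Let $X_n$ be the $n$th summand of $R_N-\bar R_N$. For jointly Gaussian $Y,Y'$, the Gaussian covariance interpolation formula gives $|\operatorname{Cov}(|Y|,|Y'|)|\le|\operatorname{Cov}(Y,Y')|$, since the absolute value is 1-Lipschitz. Thus $|\mathbb E[X_iX_n\mid\mathcal F_{n-1}]|\le|k_{n-1}(x_i,x_n)|$ for $i\le n$. With $w_n=\mathbf 1\{U_n\le B\}$, (2) gives
$$\mathbb E\Big(\sum_{n\le N}w_nX_n\Big)^2\le\mathbb E\sum_{n\le N}w_n(s_n^2+2\sigma\sqrt N s_n)\le(1+2\sigma)\sqrt NB .$$
Let $B_j=2^jt\sqrt N/\eta$ for $j\ge0$. If $j$ is the least index with $U_N\le B_j$, then all the weights for $B=B_j$ equal 1, and $\eta U_N+t\sqrt N\ge\eta B_j/2$. By Chebyshev, this case contributes probability at most $4(1+2\sigma)2^{-j}/(\eta t)$. Sum over $j$. ∎

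### B.3 Proof of Theorem 2

We have $\sum_{n\le N}t_n^2\le Q_N/c^2$ and $A_N^*\to\infty$. Lemma 3 is deterministic, so it applies although the design $(x_n^*)$ depends on $f$. It gives
$$\sum_{n\le N}|s_n^2-s_n^{*2}|=o(A_N^*+Q_N).\tag{6}$$
By (5), Lemma 4 applies with $c_n=m_n$ and $\chi_n=1$:
$$Q_N=(1+o(1))\Big(\sum_{n\le N}m_n^2+A_N\Big)+O(1).\tag{7}$$
Together these give $Q_N\ge(1-o(1))A_N^*-o(Q_N)$. With (3), this is the lower bound.

On a root-seeking run, Lemma 4 with $c_n=0$ and (6) give
$$Q_N\le\sum_{n\le N}\varepsilon_n^2+O(1)\le(1+o(1))A_N+O(1)\le(1+o(1))A_N^*+o(Q_N).\tag{8}$$
Hence $Q_N\sim A_N^*\sim2\sigma^2\gamma_N^*$.

Now (6) and (7) show that $\sum_{n\le N}m_n^2$ and $\sum_{n\le N}|s_n^2-s_n^{*2}|$ are both $o(A_N^*)$. Since $(s_n-s_n^*)^2\le|s_n^2-s_n^{*2}|$, Cauchy–Schwarz and Lemma 5 give, almost surely,
$$U_N=U_N^*+o\big(\sqrt{NA_N^*}\big),\qquad\bar R_N=\sqrt{2/\pi}\,U_N^*+o\big(\sqrt{NA_N^*}\big).\tag{9}$$
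Finally, $U_N\le\sqrt{NA_N}$ and $\sqrt N=o(\sqrt{NA_N^*})$. The tail bound in Lemma 5, with $\eta$ small and then $t$ large, proves (1). ∎

### B.4 Proof of Theorem 3

Put $v_n=s_n^2/\sigma^2$. The ridge regression identity of [18] states that
$$\sum_{n\le N}\frac{(y_n-\mu_{n-1}(x_n))^2}{1+v_n}=\min_{u\in\mathcal H}\Big\{\sum_{n\le N}(y_n-\mu_0(x_n)-u(x_n))^2+\sigma^2\|u\|_{\mathcal H}^2\Big\}.$$
Taking $u=f-\mu_0$ and expanding gives
$$\sum_{n\le N}\frac{\varepsilon_n^2}{1+v_n}\le\sigma^2\|f-\mu_0\|_{\mathcal H}^2+\sum_{n\le N}\frac{v_n\xi_n^2}{1+v_n}-2\sum_{n\le N}\frac{\varepsilon_n\xi_n}{1+v_n}.$$
Here $f$ is fixed, so $\varepsilon_n$ is $\mathcal F_{n-1}$-measurable. A locally square-integrable martingale $M$ is almost surely $o(\langle M\rangle_N)+O(1)$. The last sum is therefore $o(\sum_{n\le N}\varepsilon_n^2)+O(1)$, and the one before it is at most $(1+o(1))A_N+O(1)$.

Since $v_n\to0$, we obtain $\sum_{n\le N}\varepsilon_n^2\le(1+o(1))A_N+O(1)$. Relation (6) did not use the prior, so (8) holds again. Conclude with (3) and $R_N\le\sqrt{NQ_N}$. ∎

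### B.5 Proof of Theorem 4

Work on the event that $f$ is regular. Constants may depend on $f$. Put
$$h_n=n^{-1/r},\qquad\lambda(z)=\frac{\rho(z)}{\sigma^2J(z)},\qquad\ell_n^2=\kappa\,(n\lambda(z_n))^{-2\nu/r}.$$
The value $\ell_n^2$ is the variance suggested by the equivalent-kernel approximation [19] on the tangent plane of $\Gamma$. We justify it in two lemmas.

For each rational $\theta>0$, Bernstein's inequality and Borel–Cantelli show that, almost surely,
$$\#\{i\le n:z_i\in O\}=n\int_{O\cap\mathcal Z}\rho+o(nh_n^p)$$
uniformly over the cubes $O$ of the grid with mesh $\theta h_n$. Assume this from now on. Define
$$\pi_{n,z}=\sigma^{-2}h_n^{2\nu}\sum_{i\le n}\delta_{(x_i^*-(z,d^*(z)))/h_n}.$$
Both $\rho$ and $\nabla d^*$ are uniformly continuous, and $nh_n^r=1$. Letting $\theta$ be small, we get for any fixed cube $O\subset\mathbb R^p$
$$\int_{O\times\mathbb R}G\,d\pi_{n,z}=\frac{\rho(z)}{\sigma^2}\int_{O\cap(\mathcal Z-z)/h_n}G\big(w,\langle\nabla d^*(z),w\rangle\big)\,dw+o(1).\tag{10}$$
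This is uniform in $z$ and over uniformly bounded, uniformly Lipschitz $G$. The measure $\sigma^{-2}\rho(z)\,dw$ is $\lambda(z)$ times surface measure on the tangent plane $P_z=\{(w,\langle\nabla d^*(z),w\rangle):w\in\mathbb R^p\}$.

**Lemma 6.** *For each $\eta\in(0,1)$ there is $C$ such that, for all large $N$ and every choice of doses,*
$$\sum_{\eta N<n\le N}\big(1-\eta-s_n^2/\ell_n^2\big)_+\le CN^{1/r}\sum_{n\le N}|t_n| .$$

*Proof.* For $u(x)=\int e^{i\langle\omega,x\rangle}\hat u(\omega)\,d\omega$ on $\mathbb R^{p+1}$, put
$$[u]^2=a^{-1}\int|\hat u(\omega)|^2|\omega|^{r+1}d\omega,\qquad E(u)=[u]^2+\int_{\mathbb R^p}u(w,0)^2dw .$$
Take
$$g(\zeta)=\frac{\mathbf 1\{1/L\le|\zeta|\le L\}}{|\zeta|^r/a_0+(2\pi)^p},\qquad\hat u(\zeta,\tau)=g(\zeta)\,\frac{a|(\zeta,\tau)|^{-r-1}}{a_0|\zeta|^{-r}}.$$
Then $\int\hat u(\zeta,\tau)\,d\tau=g(\zeta)$, and Plancherel's theorem gives $E(u)=u(0)=\int g$. This tends to $\kappa$ as $L\to\infty$. The function $u$ lies in $H^{(r+1)/2}(\mathbb R^{p+1})$. In that space $C_c^\infty$ is dense, and both $E$ and evaluation at 0 are continuous. After approximating and normalizing, we may therefore fix a real $u\in C_c^\infty$ with $u(0)=1$ and $E(u)\le(1+\eta/2)/\kappa$.

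Let $\Theta_z$ be an orthogonal map taking $P_z$ to $\mathbb R^p\times\{0\}$, and set $u_z(x)=u(\lambda(z)^{1/r}\Theta_zx)$. By scaling,
$$[u_z]^2+\lambda(z)\int_{P_z}u_z^2=\lambda(z)^{2\nu/r}E(u).$$
Let $\psi_n(x)=u_{z_n}((x-x_n)/h_n)$, restricted to $\mathcal X$. Since $1=\psi_n(x_n)\le s_n\|\psi_n\|_{V_{n-1}}$,
$$\frac{h_n^{2\nu}}{s_n^2}\le h_n^{2\nu}\|\psi_n\|_{\mathcal H}^2+\frac{h_n^{2\nu}}{\sigma^2}\sum_{i<n}u_{z_n}\Big(\frac{x_i-x_n}{h_n}\Big)^2 .$$
The squared RKHS norm of a restriction is at most $\int|\hat\psi_n|^2/S$. So the first term on the right is at most $[u_{z_n}]^2+o(1)$. If $x_i,x_n$ are replaced by $x_i^*,x_n^*$, then (10) bounds the second term by $\lambda(z_n)\int_{P_{z_n}}u_{z_n}^2+o(1)$.

For $\eta N<n\le N$, this replacement changes the $i$th summand by at most $C(|t_i|+|t_n|)/h_N$. It changes nothing unless $|z_i-z_n|\le Ch_N$, in which case we write $i\sim n$. Thus, for large $N$,
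$$\ell_n^2/s_n^2\le1+\eta+E_n,\qquad E_n=Ch_N^{2\nu-1}\sum_{i\le N,\ i\sim n}(|t_i|+|t_n|).$$
It follows that $s_n^2/\ell_n^2\ge1-\eta-E_n$. Each index has at most $CNh_N^p=Ch_N^{-2\nu}$ neighbors, so $\sum_nE_n\le Ch_N^{-1}\sum_n|t_n|$. ∎

Define
$$F(\lambda)=(2\pi)^{-p}\int_{\mathbb R^p}\log\big(1+(2\pi)^p\lambda a_0|\zeta|^{-r}\big)d\zeta .$$
Differentiating and rescaling gives $F'(\lambda)=\kappa\lambda^{-2\nu/r}$. Hence $F(\lambda)=(r/p)\kappa\lambda^{p/r}$.

**Lemma 7.** *If $d^*\in C^1$, then $\gamma_N^*=O(N^{p/r})$ for every context sequence. Under (10),*
$$\limsup_{N\to\infty}2\gamma_N^*/N^{p/r}\le\int_{\mathcal Z}J(z)F(\lambda(z))\,dz .$$

*Proof.* The map $K\mapsto\log\det(I+\sigma^{-2}K)$ is monotone and subadditive on positive semidefinite matrices. Put $h=h_N$, fix $L\ge2$, and split the spectrum at $|\omega|=1/(Lh)$.

*Low frequencies.* Cover them by the unit ball, indexed by $j=0$, and the shells $2^{j-1}<|\omega|\le2^j$ with $j\ge1$ and $2^j\le2/(Lh)$. On piece $j$, the feature map $x\mapsto e^{i\langle\omega,x\rangle}\in L^2(S\,d\omega)$ has derivatives of order $m$ bounded by $C_m2^{j(m-\nu)}$. Set $q=1/(2^jh)\ge L/2$. The Gram matrix of this piece has trace at most $CN2^{-2j\nu}=Ch^{-p}q^{2\nu}$.

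Cover $\Gamma$ by $Ch^{-p}q^{-p/2}$ balls of radius $h\sqrt q$. Fix an integer $m\ge2\nu+1$ and expand the feature map to degree $m-1$ in each ball. The Taylor coefficients span a space of dimension at most $Ch^{-p}q^{-p/2}$. The $N$ squared remainders sum to at most $Ch^{-p}q^{2\nu-m}$. By (4), the piece contributes at most
$$Ch^{-p}\big(q^{-p/2}\log(2+q)+q^{-1}\big).$$
Summing over $j$ gives $\epsilon_Lh^{-p}$, where $\epsilon_L\to0$ as $L\to\infty$.

*High frequencies.* Their kernel is dominated by $h^{2\nu}k_L((x-x')/h)$, where $k_L$ has spectral density $a|\omega|^{-r-1}\mathbf 1\{|\omega|>1/L\}$. The corresponding trace is $O(Nh^{2\nu})=O(h^{-p})$. This proves the first claim.

For a finite measure $\pi$, let $\Psi(\pi)=\log\det(I+\int\phi_L\otimes\phi_L\,d\pi)$, where $\phi_L$ is the feature map of $k_L$. The integrand is continuous in trace norm. So $\Psi$ is uniformly continuous, in the bounded-Lipschitz metric, on measures of bounded mass supported in a fixed compact set.

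Tile $\mathcal Z$ by cubes of side $Mh$. Fischer's inequality bounds the log-determinant by the sum over the corresponding diagonal blocks. The $O(h^{1-p})$ incomplete cubes contribute $O(1)$ each. By (10), a complete cube centered at $z$ contributes $\Psi(\pi_z^M)+o(1)$, uniformly. Here $\pi_z^M$ is $\lambda(z)$ times surface measure on the part of $P_z$ above $[-M/2,M/2]^p$. After multiplication by $h^p$, the high frequencies therefore contribute at most $\int_{\mathcal Z}M^{-p}\Psi(\pi_z^M)\,dz+o(1)$.

We now use Szegő's first limit theorem [20] in the following form. Let $W$ be a Fourier multiplier on $\mathbb R^p$ with bounded integrable symbol $w\ge0$. Let $\Pi_M$ be restriction to $M\Omega$, for a parallelepiped $\Omega$. Then
$$M^{-p}\log\det(I+\Pi_MW\Pi_M)\to|\Omega|(2\pi)^{-p}\int\log(1+w).$$
Indeed, $W$ has a square-integrable convolution kernel, so $\|\Pi_MW(I-\Pi_M)\|_{HS}^2=o(M^p)$. This gives $\operatorname{tr}(\Pi_MW\Pi_M)^j=\operatorname{tr}(\Pi_MW^j\Pi_M)+o(M^p)$ for each $j\ge1$. Uniform polynomial approximation of $\log(1+x)/x$ yields the formula.

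The restriction of $k_L$ to any hyperplane has a bounded integrable spectral density $S_L(\zeta)\le a_0|\zeta|^{-r}$. Apply the formula with $w=(2\pi)^p\lambda(z)S_L$ and $|\Omega|=J(z)$. It shows that $\lim_MM^{-p}\Psi(\pi_z^M)\le J(z)F(\lambda(z))$. The trace bound $M^{-p}\Psi(\pi_z^M)\le\lambda(z)J(z)k_L(0)$ permits dominated convergence. Let $M\to\infty$ and then $L\to\infty$. ∎

*Completion of the proof.* The strong law and summation by parts give, almost surely,
$$\sqrt{2/\pi}\sum_{n\le N}\ell_n\sim C_fN^{(\nu+p)/r},\qquad\sum_{n\le N}\ell_n^2\sim\sigma^2N^{p/r}\int_{\mathcal Z}J\,F(\lambda).\tag{11}$$
The second formula uses $\rho\lambda^{-2\nu/r}=\sigma^2J\lambda^{p/r}$.

Fix a small rational $\eta>0$ and put $N_j=\lceil(1+\eta)^j\rceil$. Lemma 5 with $t=\log^2N$ and Borel–Cantelli give, almost surely,
$$|R_N-\bar R_N|\le\eta U_N+o(N^{(\nu+p)/r})\quad\text{along }N=N_j.\tag{12}$$

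For any policy, $s_n/\ell_n\ge\min(1,s_n^2/\ell_n^2)$ and $\sum_{n\le N}|t_n|\le R_N/c$. Lemma 6 therefore implies
$$U_N\ge(1-\eta)\sum_{\eta N<n\le N}\ell_n-CN^{(1-\nu)/r}R_N .$$
Since $\nu>1$, the last term is $o(R_N)$. Combine this with $\bar R_N\ge\sqrt{2/\pi}\,U_N$, (11) and (12). Use monotonicity of $R_N$ between the times $N_j$, and let $\eta\to0$. This proves the lower bound.

For the upper bound, apply Lemma 6 to the optimal doses, for which all $t_n=0$. It gives $\liminf_n s_n^*/\ell_n\ge1$. On the other hand, Lemma 7, (3) and (11) give $A_N^*\le(1+o(1))\sum_{n\le N}\ell_n^2$. Together these imply $\sum_{n\le N}|s_n^{*2}-\ell_n^2|=o(N^{p/r})$. By Cauchy–Schwarz, $U_N^*\sim\sum_{n\le N}\ell_n$.

On a root-seeking run, (9) now yields $U_N\sim U_N^*$ and $\bar R_N\sim C_fN^{(\nu+p)/r}$. Apply (12) and monotonicity, and let $\eta\to0$. ∎

### B.6 Proof of Theorem 5

*Step 1: the regret is sublinear.* By Lemma 1 and Borel–Cantelli, for all large $n$ we have $|f-\mu_{n-1}|\le\sqrt{6\log n}\,\sigma_{n-1}$ at the $n+1$ points $(z_n,i/n)$. The functions $f-\mu_{n-1}$ and $\sigma_{n-1}$ are Lipschitz in $d$ uniformly in $n$, by (5) and $V_n\succeq I$. Also, $\sigma_{n-1}\ge C^{-1}n^{-1/2}$ by (2). So for large $n$ the bound holds at every dose, with $\sqrt{7\log n}$ in place of $\sqrt{6\log n}$.

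The interval at $d^*(z_n)$ then contains $T$, and hence so does the interval at $d_n$. Thus $|f(x_n)-T|\le2\beta_n^{1/2}s_n$. As in [1], Lemma 2 gives $R_N=O(\sqrt{N\beta_N\gamma_N})=o(N)$.

*Step 2: dosing errors accumulate near every point of $\Gamma$.* Let $O$ belong to a countable base of $\mathcal X$ and meet $\Gamma$. Recurrence and $\sum_{n\le N}|t_n|=o(N)$ show that $x_n\in O$ with positive lower frequency. By (2), $\sum_{n:x_n\in O}s_n^2=\infty$. Lemma 4, with $\chi_n=\mathbf 1\{x_n\in O\}$ and $c_n=m_n$, gives $\sum_{n:x_n\in O}(f(x_n)-T)^2=\infty$. Since $\partial_df$ is bounded,
$$\sum_{n:x_n\in O}t_n^2=\infty.\tag{13}$$

*Step 3: those errors identify the slope.* The operators $V_n^{-1}$ decrease to a strong limit $\Sigma$. Take $w\in\mathcal H$ and put $u=\Sigma w$. For $m\le n$,
$$\sum_{i\le m}\langle\phi(x_i),V_n^{-1}w\rangle^2\le\sigma^2\|w\|^2 .$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\sum_iu(x_i)^2<\infty$. Every neighborhood of a point of $\Gamma$ is visited infinitely often, so $u=0$ on $\Gamma$.

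If $\partial_du$ were nonzero at a point of $\Gamma$, then $|u(z,d)|\ge C^{-1}|d-d^*(z)|$ near that point. This would contradict (13). As $w$ was arbitrary, $\Sigma\phi=\Sigma\partial_d\phi=0$ on $\Gamma$.

*Step 4: the mean eventually crosses the target.* The closed set $\{x:\Sigma\phi(x)=\Sigma\partial_d\phi(x)=0\}$ is determined by $\mathcal F_\infty$. Given $\mathcal F_\infty$, the process $f-\mu_\infty$ is centered Gaussian with covariance $\langle\phi(x),\Sigma\phi(x')\rangle$. Both it and its dose derivative have variance zero on that set. They therefore vanish almost surely on a countable dense subset of it, and by continuity on all of it.

In particular, $\mu_\infty=T$ and $\partial_d\mu_\infty\ge c$ on $\Gamma$. By compactness, for some small $\epsilon>0$,
$$\max_z\mu_\infty(z,d^*(z)-\epsilon)<T<\min_z\mu_\infty(z,d^*(z)+\epsilon).$$
By uniform convergence, $\mu_{n-1}(z,\cdot)-T$ has a root for every $z$ once $n$ is large. The interval at a root contains $T$, and a root minimizes $|\mu_{n-1}-T|$. So TACO plays a root. ∎

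### B.7 Proof of Proposition 1

Let $\mathcal Z=\{0\}\cup\{1/j:j\ge1\}$. Choose a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[0,3/4]$ and has $\psi(1)=1$. With $\theta_j$ i.i.d. standard normal, put $f(0,d)=T+d-\frac12$ and
$$f(1/j,d)=T+d-\tfrac12+\tfrac12\theta_j\big(j^{-6}+j^{-1}\psi(d)\big).$$
Since $\theta_j/j\to0$ almost surely and in $L^2$, the assumptions of Section 2 hold. Take the safe range $[T-1,T+1]$.

For small $c_0>0$, the event $\{|\theta_j|\le c_0\sqrt j\text{ for all }j\}$ has positive probability. On it, $f$ is regular and obeys a fixed modulus of continuity, all doses are safe, and $d^*\le3/4$.

For $j=1,2,\dots$, present context $1/j$ for $j^{12}$ consecutive rounds. Distinct blocks have orthogonal features. After $i<j^{12}$ rounds of block $j$, the next optimal dose has
$$s_n^{*2}=(4j^{12}+i/\sigma^2)^{-1}\asymp j^{-12}.$$
Hence $\gamma_N^*\asymp N^{1/13}$ and $U_N^*\asymp N^{7/13}\asymp\sqrt{N\gamma_N^*}$. The claim for root-seeking runs follows from (1).

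The competing policy opens block $j$ by playing $d=1$ for $j^5$ rounds. The least-squares estimate $\hat\theta_j$ has centered Gaussian error with variance at most $4\sigma^2j^{-3}$. So $|\hat\theta_j-\theta_j|=O(1/j)$ almost surely. For the rest of the block, the policy plays $\frac12-\frac12\hat\theta_jj^{-6}$, clipped to $[0,3/4]$. Its regret in the block is at most $j^5+j^{6}|\hat\theta_j-\theta_j|=O(j^5)$. Summing over the $O(N^{1/13})$ blocks gives $R_N=O(N^{6/13})$. ∎
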